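\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tolaw}{\xrightarrow[N\to\infty]{\mathcal{L}}}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Asymptotic normality of density modification based\\ sensitivity indices without the delta method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density modification based sensitivity index of Lema\^itre \emph{et al.} measures how a failure probability reacts when the distribution of one input is changed. Its confidence intervals come from a central limit theorem, originally obtained from a bivariate limit theorem, the delta method and a separate study of the line where the two branches of the index meet. This paper gives a simpler proof. Almost surely, from some sample size on, the estimation error is exactly a centred sample mean divided by a convergent factor. The theorem follows at once, under the original assumptions and including the case of a null index. The same identity gives the necessary and sufficient moment condition, which is illustrated on a linear test case.
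\end{abstract}

\section{Introduction}

In a reliability study, the input distributions of a numerical model are seldom known exactly. A flow rate, for example, may be fitted on a short record of measurements. It is then natural to ask how the computed failure probability would move under another choice of distribution. Lema\^itre, Sergienko, Arnaud, Bousquet, Gamboa and Iooss \cite{source} answered with a sensitivity index that can be estimated from the simulations already at hand. Now also called a perturbed-law based index, it has been carried over to quantiles \cite{sueur} and to risk curves \cite{iooss}.

The main theoretical result of \cite{source} is its Proposition 3.2, the asymptotic normality of the estimated index (see also the thesis \cite{thesis}). Its proof establishes the joint limit law of two estimated probabilities and then applies the delta method \cite[Theorem 3.1]{vdv}. As the index is defined piecewise, its differentiability has to be checked where the two probabilities coincide. The delta method is also used for a one-branch variant of the index in \cite{sergienko}, and it is the usual tool for ratios of expectations \cite{derumigny}.

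For a single ratio of means $r=\E[B]/\E[A]$, a more direct device is classical: one works with the centred variable $B-rA$. It underlies Fieller's intervals \cite{fieller} and the regenerative method of simulation \cite{crane}. We borrow this device and add one observation. The two branches of the index lead to the \emph{same} centred variable, and a point of their common boundary can be compared exactly with the points of \emph{either} branch. Hence nothing needs to be differentiated, and no remainder needs to be bounded.

Throughout, $\mathbf{X}=(X_1,\dots,X_d)^T$ has independent components with probability density functions (pdf) $f_1,\dots,f_d$, and $G:\mathbb{R}^d\to\mathbb{R}$ is a measurable failure function. The failure indicator and the failure probability are
\[
I=\mathbf{1}_{\{G(\mathbf{X})<0\}},\qquad P=\E[I].
\]
The proof calls on three textbook facts \cite{durrett,vdv}, all of which are also used in \cite{source}.
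\begin{itemize}
\item The strong Law of Large Numbers (LLN): the mean $\bar Z_N$ of $N$ independent copies of an integrable real variable $Z$ tends to $\E[Z]$ almost surely (a.s.).
\item The scalar Central Limit Theorem (CLT): if $\E[Z]=0$ and $\E[Z^2]<\infty$, then $\sqrt N\bar Z_N$ tends in law to $\mathcal{N}(0,\E[Z^2])$, where $\mathcal{N}(0,0)$ is the point mass at $0$.
\item Slutsky's lemma: if $U_N\to U$ in law, while $c_N\to c\in\mathbb{R}$ and $e_N\to0$ a.s., then $c_NU_N+e_N\to cU$ in law.
\end{itemize}

Section \ref{sec:pert} recalls the perturbation framework. Section \ref{sec:index} states the theorem and contains its whole proof. A test case is treated in Section \ref{sec:test}, and Section \ref{sec:disc} compares the argument with the earlier ones.

\section{Framework of input perturbation}\label{sec:pert}

Fix an input $i$ and a perturbed pdf $f_{i\delta}$. In \cite{source}, this pdf is obtained by minimising a Kullback--Leibler divergence, by means of a theorem of Csisz\'ar \cite{csiszar}. The limit theorem does not depend on that construction. It concerns any pdf such that
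\begin{enumerate}
\item[(i)] $\mathrm{Supp}(f_{i\delta})\subseteq\mathrm{Supp}(f_i)$,
\item[(ii)] $\displaystyle\int_{\mathrm{Supp}(f_i)}\frac{f_{i\delta}^2(x)}{f_i(x)}\,dx<\infty$,
\end{enumerate}
where $\mathrm{Supp}$ is the set on which a pdf is positive. The likelihood ratio and the perturbed failure probability (written $P_{i\delta}$ in \cite{source}) are
\[
W=\frac{f_{i\delta}(X_i)}{f_i(X_i)},\qquad Q=\E[IW].
\]
Condition (i) gives $\E[W]=1$. Condition (ii) reads $\E[W^2]<\infty$, so it ensures that
\[
M=\E[IW^2]
\]
is finite.

Let $\mathbf{X}^1,\mathbf{X}^2,\dots$ be independent copies of $\mathbf{X}$, and let $(I_n,W_n)$ be the corresponding copies of $(I,W)$. The two probabilities are estimated on the same sample, the second one by reweighting \cite{hesterberg}:
\[
\hat P_N=\frac1N\sum_{n=1}^N I_n,\qquad \hat Q_N=\frac1N\sum_{n=1}^N I_nW_n.
\]

\section{Definition, estimation and limit law of the index}\label{sec:index}

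\begin{definition}[\cite{source}]
For $x,y>0$, let
\begin{equation}\label{eq:s}
s(x,y)=\frac{y-x}{\min(x,y)}=
\begin{cases}
y/x-1&\text{if } y\ge x,\\
1-x/y&\text{if } y\le x.
\end{cases}
\end{equation}
The sensitivity index is $S=s(P,Q)$, and its plug-in estimator is $\hat S_N=s(\hat P_N,\hat Q_N)$.
\end{definition}

The index exists only if $P>0$ and $Q>0$, which is assumed from now on. We write
\[
m=\min(P,Q),\qquad \hat m_N=\min(\hat P_N,\hat Q_N).
\]
When $\hat m_N=0$, quotients by $\hat m_N$, including $\hat S_N$, are given an arbitrary value, say $0$.

Both lines of (\ref{eq:s}) are valid on the diagonal $y=x$. The next lemma takes advantage of this overlap.

\begin{lemma}\label{lem}
If $x,y,x',y'>0$ and $(y-x)(y'-x')\ge0$, then
\[
s(x',y')-s(x,y)=\frac{xy'-yx'}{\min(x,y)\,\min(x',y')}.
\]
\end{lemma}

\begin{proof}
By the sign condition, one line of (\ref{eq:s}) applies to both points. The difference is accordingly
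\[
\frac{y'}{x'}-\frac yx=\frac{xy'-yx'}{xx'}
\qquad\text{or}\qquad
\frac xy-\frac{x'}{y'}=\frac{xy'-yx'}{yy'},
\]
and each time the denominator is the product of the two minima.
\end{proof}

The limit variance is given in \cite{source} as $\mathbf{d}^T\Sigma\,\mathbf{d}$, where
\[
\Sigma=\begin{pmatrix}P(1-P)&Q(1-P)\\ Q(1-P)&M-Q^2\end{pmatrix},
\qquad
\mathbf{d}=\begin{cases}
(-Q/P^2,\ 1/P)^T&\text{if } Q\ge P,\\
(-1/Q,\ P/Q^2)^T&\text{if } Q<P.
\end{cases}
\]
In other words, $\mathbf{d}=(-Q,P)^T/m^2$ and, because $I^2=I$, $\Sigma$ is the covariance matrix of $(I,IW)$. We can now state and prove the main result.

\begin{proposition}[{\cite[Proposition 3.2]{source}}]\label{main}
Under (i) and (ii), whether or not $P=Q$, one has $\hat S_N\to S$ a.s.\ and
\[
\sqrt N\,(\hat S_N-S)\tolaw\mathcal{N}\big(0,\mathbf{d}^T\Sigma\,\mathbf{d}\big).
\]
\end{proposition}

\begin{proof}
Let $Z=P\,IW-Q\,I$. Its expectation is $PQ-QP=0$, and its sample mean is $\bar Z_N=P\hat Q_N-Q\hat P_N$.

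By the LLN, $\hat P_N\to P$ and $\hat Q_N\to Q$ a.s. On this event $\hat m_N\to m>0$, and the product $(Q-P)(\hat Q_N-\hat P_N)$ either is identically zero or has a positive limit. Lemma \ref{lem} therefore gives, a.s.\ for all large $N$,
\begin{equation}\label{eq:exact}
\hat S_N-S=\frac{\bar Z_N}{m\,\hat m_N}.
\end{equation}
In particular $\hat S_N\to S$ a.s.

By (ii), $\E[Z^2]<\infty$, so the CLT applies to $\sqrt N\bar Z_N$. Multiply (\ref{eq:exact}) by $\sqrt N$ and use Slutsky's lemma, with $c_N=1/(m\hat m_N)\to1/m^2$ and with $e_N$ the difference of the two sides, which a.s.\ vanishes for large $N$. The limit is centred normal with variance $\mathrm{Var}[Z/m^2]$. This equals $\mathbf{d}^T\Sigma\,\mathbf{d}$, since $Z/m^2=\mathbf{d}^T(I,IW)^T$.
\end{proof}

The theorem is now proved. What follows are by-products.

\paragraph*{Confidence intervals}
Expanding the square gives $\E[Z^2]=P^2M-PQ^2$. The limit variance thus has the single expression
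\begin{equation}\label{eq:tau}
\tau^2=\mathbf{d}^T\Sigma\,\mathbf{d}=\frac{P\,(PM-Q^2)}{m^4}=\frac{P^3}{m^4}\,\mathrm{Var}[W\mid I=1].
\end{equation}
Put $\hat M_N=N^{-1}\sum_{n=1}^N I_nW_n^2$. By the LLN,
\[
\hat\tau_N^2=\frac{\hat P_N(\hat P_N\hat M_N-\hat Q_N^2)}{\hat m_N^4}\longrightarrow\tau^2\quad\text{a.s.}
\]
If $\tau>0$, that is, unless $W$ is a.s.\ constant on the failure event, Slutsky's lemma shows that $\sqrt N(\hat S_N-S)/\hat\tau_N$ tends in law to $\mathcal{N}(0,1)$.

\paragraph*{The exact moment condition}
Condition (ii) played no part in the derivation of (\ref{eq:exact}). This identity can therefore be used to find the exact range of validity of the theorem.

\begin{proposition}\label{sharp}
Assume (i) only. Then $\hat S_N\to S$ a.s. The sequence $\sqrt N(\hat S_N-S)$ converges in law if and only if $M<\infty$, and its limit is then $\mathcal{N}(0,\tau^2)$.
\end{proposition}

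See Appendix \ref{app} for the proof.

\section{Test case: hyperplane failure surface}\label{sec:test}

The first example of \cite{source} has four standard Gaussian inputs and $G(\mathbf{X})=16-\sum_{j=1}^4a_jX_j$, with $\mathbf{a}=(1,-6,4,0)$. Let $\phi$ and $\Phi$ be the standard normal pdf and distribution function. Then $P=\Phi(-16/\sqrt{53})$.

\paragraph*{Mean shifting}
For $f_{i\delta}(x)=\phi(x-\delta)$, one has $f_{i\delta}^2(x)/\phi(x)=e^{\delta^2}\phi(x-2\delta)$. Hence
\[
Q=\Phi\left(\frac{a_i\delta-16}{\sqrt{53}}\right),\qquad
M=e^{\delta^2}\,\Phi\left(\frac{2a_i\delta-16}{\sqrt{53}}\right).
\]
Asymptotic normality holds for every $\delta$, and (\ref{eq:tau}) gives the variance in closed form.

\paragraph*{Variance shifting}
If $f_{i\delta}$ is the centred Gaussian pdf of variance $V$, conditioning on $X_i$ gives
\[
M=\frac{1}{V\sqrt{2\pi}}\int_{\mathbb{R}}\Phi\left(\frac{a_ix-16}{\sqrt{53-a_i^2}}\right)
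\exp\left[\left(\frac12-\frac1V\right)x^2\right]dx.
\]
The first factor of the integrand is at most $1$, and it is bounded below by a positive constant on a half-line where $a_ix\ge0$. So, for each input, $M<\infty$ if and only if $V<2$. The experiments of \cite{source} go up to $V=3$. By Proposition \ref{sharp}, for $V\ge2$ the estimates remain consistent, but $\sqrt N(\hat S_N-S)$ has no limit law. The confidence intervals drawn in that range are therefore not covered by the theorem.

\section{Discussion}\label{sec:disc}

\subsection{Conclusion on the proof}

The proof in \cite[Section 3 and Appendix C]{source} goes through the covariance of $\hat P_N$ and $\hat Q_N$, a bivariate CLT, the partial derivatives of $s$, their matching on the diagonal, and the delta method. Here these steps are replaced by the two subtractions of fractions in Lemma \ref{lem}. No new tool is brought in.

The shortest alternative known to us combines two standard arguments. One first obtains a limit law for $\hat Q_N/\hat P_N$ by the device of \cite{fieller,crane}. One then checks that $r\mapsto s(1,r)$ is differentiable, notably at $r=1$, and applies the one-dimensional delta method. Our proof has the form of the first of these two stages and makes the second unnecessary. For $P\ne Q$ it is the classical ratio argument, applied to $Q/P$ or to $P/Q$. What we have not seen elsewhere is that one exact formula covers both ratios together with the case $P=Q$. That case needed extra care in \cite{source} and is now the easiest: (\ref{eq:exact}) then holds for every sample with $\hat m_N>0$.

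The scalar CLT is the only substantial result left in the argument, and the theorem contains a general instance of it. Indeed, let $\nu$ be any law on $[0,\infty)$ with mean $1$ and finite variance. Take $G\equiv-1$, $X_i$ uniform on $(0,1)$, and $f_{i\delta}$ equal on $(0,1)$ to the quantile function of $\nu$. Then $W$ has law $\nu$, $S=0$, and $\hat Q_N-1=\hat m_N\hat S_N$ for large $N$, with $\hat m_N\to1$. Proposition \ref{main} thus gives back the CLT for $\nu$.

\subsection{Importance sampling}

Suppose that the sample is drawn from a pdf $h$ which is positive wherever $G<0$ and $f=\prod_jf_j$ is positive. Replace $I$ by $If(\mathbf{X})/h(\mathbf{X})$ in both estimators and in $Z$. The two estimators keep the expectations $P$ and $Q$, so the proof of (\ref{eq:exact}) is unchanged. As soon as $\E_h[Z^2]<\infty$, it follows that $\sqrt N(\hat S_N-S)$ tends in law to $\mathcal{N}(0,\E_h[Z^2]/m^4)$.

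\subsection{Further work}

Identity (\ref{eq:exact}), with $P\hat Q_N-Q\hat P_N$ as numerator, holds for any pair of strongly consistent estimators. For designs with dependent points, such as subset simulation, the limit law of the index would therefore follow from strong consistency and from a limit law for this one real statistic. We do not study such designs here.

\section*{Appendix}
\appendix

\section{Proof of Proposition \ref{sharp}}\label{app}

In the proof of Proposition \ref{main}, condition (ii) served only to ensure $\E[Z^2]<\infty$. As $Z=P\,IW-Q\,I$ with $P>0$ and $I$ bounded, this is equivalent to $M<\infty$. Consistency and sufficiency follow.

Conversely, suppose that $\sqrt N(\hat S_N-S)$ converges in law. By (\ref{eq:exact}) and Slutsky's lemma, so does $\sqrt N\bar Z_N$. It remains to apply the classical converse of the CLT, whose standard proof we recall.

Let $\chi$ be the characteristic function of the limit of $\sqrt N\bar Z_N$. By continuity at $0$, there is $t\ne0$ with $\chi(t)\ne0$. Let $Z'$ be an independent copy of $Z$, and set
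\[
u_N=\left|\E\, e^{\mathrm{i}tZ/\sqrt N}\right|^2=\E\cos\frac{t(Z-Z')}{\sqrt N}.
\]
Then $u_N^N\to|\chi(t)|^2>0$. Fatou's lemma and the inequality $1-u\le-\log u$ give
\[
\frac{t^2}{2}\,\E\big[(Z-Z')^2\big]\le\liminf_{N\to\infty}N(1-u_N)\le-\log|\chi(t)|^2<\infty.
\]
Since $Z'$ is centred, Jensen's inequality conditionally on $Z$ yields $\E[Z^2]\le\E[(Z-Z')^2]<\infty$. Hence $M<\infty$.\hfill$\square$

\end{document}
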